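# EXACT TAIL BOUNDS FOR MARGINAL SHARES IN PARETO OPTIMAL ALLOCATIONS OF MULTI-PERIOD RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how strongly a Pareto optimal allocation of a bounded $N$-period risk can react to a small shock to that risk, the weights of the agents being fixed. Time-additive agents simply divide the shock. We consider utility functions whose Hessians are within a relative error $k\in(0,1)$ of time-additive ones. For every $N\ge2$ and every $t$, we compute the largest probability that the shock is amplified by a factor of at least $t$, and we construct agents for whom it is attained. As $N$ grows, this bound tends to a Pareto tail with index $2/(1-\sqrt{1-k^2})$. For shocks of non-random size and an unrestricted horizon, we also characterize all the finitely supported laws of the amplification.

## KEYWORDS

Pareto optimality, multi-period risks, marginal shares, non time-additive utility, sharp tail bounds.

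## 1. INTRODUCTION

In the classical theory of risk exchange (Borch (1962), Wilson (1968), Wyler (1990)), each additional unit of aggregate loss is divided among the agents in proportion to their risk tolerances. Every marginal share lies between 0 and 1, so a Pareto optimal treaty never magnifies a change in the underlying risk.

Barrieu and Scandolo (2008) characterized the Pareto optimal allocations of bounded risk streams, for expected utilities for processes, by a conditional form of Borch's rule. For time-additive utilities they recovered the classical marginal shares at each date (their Proposition 5.1). Later work includes multi-period sharing under financial fairness (Bao, Ponds and Schumacher (2017)) and comonotone optima for dynamic risk measures (Tam, Ghossoub and Pesenti (2026)).

We determine how much of the classical bound on marginal shares survives when time-additivity holds only up to a relative error $k\in(0,1)$ in the Hessians. The reaction of the treaty is measured by an *amplification* $\mathcal R$. It is the norm of the agents' marginal payments, weighted by risk aversion and normalized so that $\mathcal R\le1$ in the time-additive case. With $\kappa=\sqrt{1-k^2}$, we prove that for $N\ge2$ and $\kappa^{-1}\le t\le\kappa^{-N}$,

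$$
\max\ \mathbb P(\mathcal R\ge t)=\left(\frac{b(b-\kappa)}{1-\kappa b}\right)^{N-1},\qquad b=(\kappa t)^{-1/(N-1)}.
$$

The maximum is over all such agents, all filtrations, and all bounded Pareto optimal allocations and shocks. It is attained by a quota-share treaty on a life annuity.

Thus, for every $k>0$, the worst-case amplification grows exponentially with the horizon, and the best tail bound valid for all horizons is exactly $(\kappa t)^{-2/(1-\kappa)}$. For shocks of non-random size, we also give an explicit recursion which decides whether a finitely supported law is the law of $\mathcal R$ for some horizon. The closest earlier estimates that we know are moment bounds, discussed in Remark 4.4.

Section 2 introduces marginal shares and recalls the time-additive case. In Section 3 we solve two abstract problems about conditional expectations, and in Section 4 we apply the solutions to risk sharing. The extremal agents are constructed in Section 5. The last section comments on the scope of the results.

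## 2. MARGINAL SHARES OF A PARETO OPTIMAL ALLOCATION

### 2.1. Framework and definitions

Let $N\ge2$ and let $(\mathcal F_n)_{1\le n\le N}$ be a filtration on $(\Omega,\mathcal F,\mathbb P)$. We write $\mathbf L^\infty$ for the space of bounded adapted streams, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the associated operator norm. An *allocation* of $\widehat{\mathbf X}\in\mathbf L^\infty$ is a pair in $\mathbf L^\infty$ with $\mathbf X^A+\mathbf X^B=\widehat{\mathbf X}$.

Agent $i=A,B$ evaluates a stream by $\mathbb Ew_i(\mathbf X)$. Here $w_i:\mathbb R^N\to\mathbb R$ is a *utility function for processes*: it is $C^1$, concave, and strictly increasing in at least one variable. We use the following result.

**Theorem 2.1** (Barrieu and Scandolo (2008), Theorem 4.5 and its proof) *An allocation is Pareto optimal if and only if, for some constant $\lambda>0$,*

$$
\mathbb E[\partial_nw_A(\mathbf X^A)\mid\mathcal F_n]=\lambda\,\mathbb E[\partial_nw_B(\mathbf X^B)\mid\mathcal F_n],\qquad n=1,\dots,N.\tag{1}
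$$

*It then maximizes $\mathbb Ew_A+\lambda\mathbb Ew_B$ over all allocations.*

The distance from time-additivity is measured as follows.

**Definition 2.2** Let $0\le k<1$. A utility function for processes $w$ is *$k$-nearly additive* if it is $C^2$ and there are $C^2$ functions $u_1,\dots,u_N$ with $u_n''<0$ such that

$$
(1-k)D(y)\le-\nabla^2w(y)\le(1+k)D(y)\quad\forall y\in\mathbb R^N,\qquad D(y)\triangleq\operatorname{diag}\big(-u_n''(y_n)\big).\tag{2}
$$

The function $\sum_nu_n(y_n)$ is called the *benchmark* and is part of the data.

Assume that both agents are $k$-nearly additive, and fix a Pareto optimal allocation. Multiplying $w_B$ and its benchmark by $\lambda$, we take $\lambda=1$. Put $H_i=-\nabla^2w_i(\mathbf X^i)$, and let $D^i=\operatorname{diag}(D^i_n)$ be the benchmark matrix of agent $i$ at $\mathbf X^i$. Note that $D^i_n$ is $\mathcal F_n$-measurable.

**Lemma 2.3** *Let $\delta\in\mathbf L^\infty$. For small $\varepsilon$, exactly one allocation of $\widehat{\mathbf X}+\varepsilon\delta$ satisfies (1) with $\lambda=1$. It is differentiable in $\mathbf L^\infty$ at $\varepsilon=0$, and its derivative $(\xi^A,\xi^B)$ is the unique bounded adapted solution of*

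$$
\xi^A+\xi^B=\delta,\qquad\mathbb E[(H_A\xi^A-H_B\xi^B)_n\mid\mathcal F_n]=0\quad\forall n.\tag{3}
$$

**Proof.** Write $(\mathcal Py)_n=\mathbb E[y_n\mid\mathcal F_n]$. The map

$$
(\mathbf Y,\varepsilon)\mapsto\mathcal P\big[\nabla w_A(\mathbf Y)-\nabla w_B(\widehat{\mathbf X}+\varepsilon\delta-\mathbf Y)\big]
$$

is $C^1$ on $\mathbf L^\infty\times\mathbb R$, because the Hessians are uniformly continuous on bounded sets. Its derivative in $\mathbf Y$ at $(\mathbf X^A,0)$ is $-\mathcal PH$, where $H=H_A+H_B$ is bounded and $H\ge cI$ for a constant $c>0$.

For $f\in\mathbf L^\infty$, the Lax-Milgram theorem gives a unique square integrable adapted solution of $\mathcal PHy=f$. Suppose that $y_1,\dots,y_{n-1}$ are bounded, and write $y=y'+y''$, where $y'$ retains these coordinates. Multiplying the $j$-th equation by $y_j$, summing over $j\ge n$ and conditioning gives

$$
c\,\mathbb E[|y''|^2\mid\mathcal F_n]\le\mathbb E[y''\cdot(f-Hy')\mid\mathcal F_n].
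$$

Hence $|y_n|\le c^{-1}\operatorname{ess\,sup}|f-Hy'|$. By induction $y$ is bounded, so $\mathcal PH$ is an isomorphism of $\mathbf L^\infty$ and the implicit function theorem applies. The allocation is unique by Theorem 2.1 and strict concavity. □

**Definition 2.4** The *size* $\sigma$ and the *amplification* $\mathcal R$ of a non-zero shock $\delta\in\mathbf L^\infty$ are the non-negative random variables given by

$$
\sigma^2\triangleq\sum_{n=1}^N\frac{\delta_n^2}{1/D^A_n+1/D^B_n},\qquad
\mathcal R^2\triangleq\frac{\sum_{n=1}^N\big[D^A_n(\xi^A_n)^2+D^B_n(\xi^B_n)^2\big]}{\operatorname{ess\,sup}\sigma^2}.
$$

### 2.2. The time-additive case

If $k=0$, then $H_i=D^i$ and (3) gives

$$
\xi^A_n=\frac{D^B_n}{D^A_n+D^B_n}\,\delta_n.
$$

Since the marginal utilities agree, this is the rule in terms of Arrow-Pratt coefficients in Proposition 5.1 of Barrieu and Scandolo (2008). Among all ways of dividing $\delta$, it minimizes the numerator of $\mathcal R^2$, and the minimum is $\sigma^2$. Therefore $\mathcal R\le1$.

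## 3. TWO GENERAL RESULTS ON CONDITIONAL EXPECTATIONS

### 3.1. Admissible pairs

From now on $0<k<1$ and $\kappa=\sqrt{1-k^2}$.

**Definition 3.1** Let $x=(x_n)_{n\le N}$ and $v=(v_n)_{n\le N}$ be sequences of bounded random vectors in a Euclidean space. Put $R_0=1$ and $R_n=(1+\sum_{j\le n}|x_j|^2)^{1/2}$. The pair $(x,v)$ is *$k$-admissible* if

$$
x_n=\mathbb E[v_n\mid\mathcal F_n]\quad\forall n,\qquad|v|^2\triangleq\sum_n|v_n|^2\le k^2R_N^2.
$$

Define $\theta(b)\triangleq b(b-\kappa)/(1-\kappa b)$ for $\kappa\le b\le1$, and

$$
Q_N(t)\triangleq\begin{cases}1,&t\le\kappa^{-1},\\ \theta\big((\kappa t)^{-1/(N-1)}\big)^{N-1},&\kappa^{-1}\le t\le\kappa^{-N},\\ 0,&t\ge\kappa^{-N}.\end{cases}
$$

This function is jointly continuous in $(k,t)$.

The computations are simplest in hyperbolic coordinates. Let $h>0$ satisfy $\cosh h=1/\kappa$, so that $\tanh h=k$, and put $a=\cosh(h/2)$. For $0<z\le r$, write $r=z\cosh\eta$ with $\eta\ge0$, and call $\eta$ the *angle* of $(r,z)$. Set

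$$
\begin{aligned}
W(r,z)&\triangleq\sqrt{r^2-z^2}=z\sinh\eta,\\
g(r,z)&\triangleq kr-W(r,z)=\kappa z\sinh(h-\eta),\\
\psi(r,z)&\triangleq W(r,z)\,g(r,z)=\tfrac12\kappa z^2\big[\cosh h-\cosh(2\eta-h)\big].
\end{aligned}\tag{4}
$$

If $\kappa r'<r\le r'$, there is a unique $\eta\in(0,h/2]$ with $\cosh\eta/\cosh(h-\eta)=r/r'$. We put

$$
\zeta(r,r')\triangleq\frac r{\cosh\eta}=\frac{r'}{\cosh(h-\eta)}.
$$

The function $\zeta$ is continuous and satisfies

$$
\kappa r'<\zeta(r,r')<r,\qquad r/a\le\zeta(r,r')\le r'/a.\tag{5}
$$

**Lemma 3.2**

1. *If $\kappa r<z\le z'\le r$, then $g(r,z)\le\theta(z/z')\,g(r,z')$. Equality holds if the angles of $(r,z)$ and $(r,z')$ add up to $h$.*
2. *If $\kappa r'<r\le r'$ and $0<z\le\zeta(r,r')$, then $\psi(r,z)\ge\psi(r',z)$. Equality holds at $z=\zeta(r,r')$.*
3. *The map $s\mapsto\log\theta(e^s)$ is concave on $(\log\kappa,0]$. At $s=0$ it vanishes and has derivative $p\triangleq2/(1-\kappa)$.*

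**Proof.** 1. Write the two angles as $\bar\eta+\Delta$ and $\bar\eta-\Delta$, with $\Delta\ge0$. Put $b=z/z'$, $L=g(r,z)/(b\,g(r,z'))$ and $\alpha=\theta(b)/b$. The addition formulas give

$$
\frac{1-L}{1+L}=\frac{\tanh\Delta}{\tanh(h-\bar\eta)},\qquad
\frac{1-\alpha}{1+\alpha}=\frac{1+\kappa}{1-\kappa}\cdot\frac{1-b}{1+b}=\frac{\tanh\bar\eta\,\tanh\Delta}{\tanh^2(h/2)}.
$$

Since $\tanh$ is non-negative and concave on $[0,h]$, we have $\tanh\bar\eta\,\tanh(h-\bar\eta)\le\tanh^2(h/2)$. Hence $L\le\alpha$, with equality if $\bar\eta=h/2$.

2\. The angles $\eta\le\eta'$ of $(r,z)$ and $(r',z)$ satisfy $\eta+\eta'\ge h$, with equality at $z=\zeta(r,r')$. Thus $|2\eta-h|\le2\eta'-h$, with equality at that point, and (4) applies.

3\. With $b=e^s$, the derivative is $1+k^2/(1+\kappa^2-\kappa(b+1/b))$. It decreases on $(\kappa,1]$ and equals $p$ at $b=1$. □

### 3.2. The tail bound

The main step is a deterministic inequality, in which each multiplier must be chosen without knowledge of the future of the path.

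**Lemma 3.3** *Fix $t\in(\kappa^{-1},\kappa^{-N})$. Consider the paths $1=r_0\le r_1\le\dots\le r_N$ with $r_{n-1}>\kappa r_n$ for all $n$. There are positive Borel functions $\varphi_n=\varphi_n(r_1,\dots,r_n)$ such that, with*

$$
Y_n\triangleq\Big(\sum_{j\le n}\varphi_j^2(r_j^2-r_{j-1}^2)\Big)^{1/2},\qquad
\Phi_n\triangleq\sum_{j\le n}\varphi_j(r_j^2-r_{j-1}^2)-kr_nY_n,
$$

*every path satisfies*

$$
\Phi_N\ge\frac{I_{\{r_N\ge t\}}}{Q_N(t)}-1.\tag{6}
$$

*For each $\kappa'>\kappa$, the $\varphi_n$ are bounded on the paths with $r_{n-1}\ge\kappa'r_n$ for all $n$.*

**Proof.** Put $T=\kappa t>1$.

*First case: $r_1\ge a$.* Let $z_1=1$ and $z_n=\min\{\zeta(r_{n-1},r_n),T\}$ for $n\ge2$. By (5), the sequence $(z_n)$ is non-decreasing, and $z_n<r_{n-1}$ for $n\ge2$. Define

$$
\varphi_1=\frac1{\psi(r_1,1)},\qquad\varphi_n=\frac{Y_{n-1}}{W(r_{n-1},z_n)}\quad(n\ge2).
$$

These numbers are positive, as $1<r_1<1/\kappa$, and they depend continuously on the path. We have $Y_n=\varphi_nW(r_n,z_n)$ for every $n$. It follows that $\Phi_1=-1$ and, for $n\ge2$,

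$$
\Phi_n-\Phi_{n-1}=\varphi_n\big[\psi(r_{n-1},z_n)-\psi(r_n,z_n)\big]\ge0,\tag{7}
$$

by part 2 of Lemma 3.2. This proves (6) when $r_N<t$.

Suppose that $r_N\ge t$. Then $z_N=T$ by (5). Let $\nu\le N-1$ be the last index with $z_\nu<T$. The multipliers $\varphi_{\nu+1},\dots,\varphi_N$ are equal, so (7) telescopes after $\nu$. As $T\le\kappa r_N$, we have $\psi(r_N,T)\le0$, and therefore

$$
\Phi_N\ge-1+\varphi_{\nu+1}\psi(r_\nu,T).\tag{8}
$$

Put $G_1=1$ and, for $1\le n\le\nu$,

$$
G_{n+1}=\varphi_{n+1}\psi(r_n,z_{n+1})=Y_n\,g(r_n,z_{n+1}).
$$

For $n\le\nu$ we also have $G_n=\varphi_n\psi(r_n,z_n)=Y_n\,g(r_n,z_n)$. This is the definition of $\varphi_1$ if $n=1$, and otherwise it is the equality case in part 2 of Lemma 3.2. Moreover $\kappa r_n<z_n\le z_{n+1}<r_n$ for these indices. Part 1 then gives $G_{n+1}\ge G_n/\theta(z_n/z_{n+1})$. Using $\theta(1)=1$ and the concavity in part 3, we obtain

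$$
\frac1{G_{\nu+1}}\le\prod_{n=1}^{N-1}\theta(z_n/z_{n+1})\le\theta\big(T^{-1/(N-1)}\big)^{N-1}=Q_N(t).
$$

Together with (8), this proves (6).

*Second case: $r_1<a$.* As long as $r_n<a$, take $\varphi_n=\varphi^*\triangleq1/\psi(a,1)$. If $r_N<a$, then $r_N<t$, and $\Phi_N=-\psi(r_N,1)/\psi(a,1)\ge-1$ by (4).

Otherwise, let $j\ge2$ be the first index with $r_j\ge a$. The path $(1,a,r_j,\dots,r_N)$ has at most $N$ steps. After repeating its last term if necessary, which affects neither side of (6), it falls under the first case. Denote its multipliers by $\varphi^*,\tilde\varphi_j,\dots,\tilde\varphi_N$. Take $\varphi_n=\tilde\varphi_n$ for $n>j$, and

$$
\varphi_j=\frac{(a^2-r_{j-1}^2)\,\varphi^*+(r_j^2-a^2)\,\tilde\varphi_j}{r_j^2-r_{j-1}^2}.
$$

Each $\varphi_n$ depends only on $r_1,\dots,r_n$. The sum in $\Phi_N$ is the same as for the auxiliary path, and $Y_N$ is no larger, by convexity of the square. Hence (6) holds.

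Boundedness follows from continuity and compactness in the first case. The second case reduces to the first, with $\kappa'$ replaced by $\min\{\kappa',1/a\}>\kappa$. □

**Theorem 3.4** *Every $k$-admissible pair satisfies $\mathbb P(R_N\ge t)\le Q_N(t)$ for all $t$.*

**Proof.** Suppose first that the pair is $k'$-admissible for some $k'<k$, and put $\kappa'=\sqrt{1-k'^2}>\kappa$. By Jensen's inequality,

$$
\mathbb E[R_N^2\mid\mathcal F_n]-R_{n-1}^2\le\mathbb E[|v|^2\mid\mathcal F_n]\le k'^2\,\mathbb E[R_N^2\mid\mathcal F_n].
$$

As $R_n^2\le\mathbb E[R_N^2\mid\mathcal F_n]$, this gives $R_{n-1}\ge\kappa'R_n$.

For $t\in(\kappa^{-1},\kappa^{-N})$, apply Lemma 3.3 to the path $(R_n)$. The multipliers are bounded and adapted, so

$$
\mathbb E\sum_n\varphi_n|x_n|^2=\mathbb E\sum_n\varphi_n\,x_n\cdot v_n\le\mathbb E[Y_N|v|]\le k\,\mathbb E[R_NY_N].
$$

Thus $\mathbb E\Phi_N\le0$, and (6) gives the bound. It is trivial for smaller $t$, and follows for larger $t$ by letting $t\uparrow\kappa^{-N}$.

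For a general $k$-admissible pair, apply this conclusion with a larger parameter and let that parameter decrease to $k$. □

### 3.3. Characterization of the possible laws

Consider a law with atoms $1\le r_1<\dots<r_m$ and masses $\mu_j>0$. Put $r_0=1$, $c_j=(r_j^2-r_{j-1}^2)^{1/2}$ and $S_j=\mu_j+\dots+\mu_m$.

**Definition 3.5** The law is *$k$-feasible* if no negative radicand occurs in the recursion

$$
\rho_{m+1}=0,\qquad\rho_j=\sqrt{(kr_j\mu_j+\rho_{j+1})^2-c_j^2S_j^2},\qquad j=m,\dots,1.\tag{9}
$$

**Theorem 3.6** *A finitely supported law on $[1,\infty)$ is the law of $R_N$, for some $N$ and some $k$-admissible pair, if and only if it is $k$-feasible. Any horizon $N\ge\max\{m,2\}$ can then be used.*

**Proof.** *"Only if" part.* Let $\ell_{nj}$ be the length of $[R_{n-1}^2,R_n^2]\cap[r_{j-1}^2,r_j^2]$. It is $\mathcal F_n$-measurable, and

$$
\sum_j\ell_{nj}=|x_n|^2,\qquad\sum_n\ell_{nj}=c_j^2\,I_{\{R_N\ge r_j\}}.
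$$

Define

$$
Z_j=\frac1{c_j}\sum_{n:\,x_n\ne0}\ell_{nj}\,\frac{x_n\cdot v_n}{|x_n|^2},
$$

with $Z_1=0$ if $c_1=0$. Then $Z_j$ is bounded, vanishes on $\{R_N<r_j\}$, and has mean $c_jS_j$. The Cauchy-Schwarz inequality gives $Z_j^2\le\sum_{n:\,x_n\neq0}\ell_{nj}|v_n|^2/|x_n|^2$, so that $\sum_jZ_j^2\le k^2R_N^2$.

Let $\pi_j=\mathbb E[(Z_1,\dots,Z_{j-1})I_{\{R_N\ge r_j\}}]\in\mathbb R^{j-1}$ and $\pi_{m+1}=0$. Then

$$
(\pi_j,\,c_jS_j)=\mathbb E\big[(Z_1,\dots,Z_j)I_{\{R_N=r_j\}}\big]+\pi_{j+1},
$$

and hence $|\pi_j|^2+c_j^2S_j^2\le(kr_j\mu_j+|\pi_{j+1}|)^2$. By backward induction, the $j$-th radicand in (9) is at least $|\pi_j|^2$.

*"If" part.* Start with the empty vector $\pi_1$. If $\pi_j\in\mathbb R^{j-1}$ and $|\pi_j|\le\rho_j$, then $(\pi_j,c_jS_j)$ has norm at most $kr_j\mu_j+\rho_{j+1}$. Splitting it proportionally, we can write

$$
(\pi_j,\,c_jS_j)=\mu_jv^{(j)}+\pi_{j+1},\qquad|v^{(j)}|\le kr_j,\quad|\pi_{j+1}|\le\rho_{j+1}.
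$$

The procedure ends with $\pi_{m+1}=0$. Summing the $n$-th coordinates over $j\ge n$ gives $\sum_{j\ge n}\mu_jv^{(j)}_n=c_nS_n$.

Let $\tau$ be the identity on $\Omega=\{1,\dots,m\}$, with $\mathbb P(\tau=j)=\mu_j$. Put $c_n=0$ for $n>m$, and

$$
\mathcal F_n=\sigma(\min\{\tau,n\}),\qquad x_n=c_nI_{\{\tau\ge n\}},\qquad v=(v^{(\tau)},0,\dots,0).\tag{10}
$$

This pair is $k$-admissible and $R_N=r_\tau$. □

## 4. APPLICATION TO MULTI-PERIOD RISK SHARING

By an *$(N,k)$-model* we mean a filtered space with $N$ dates, two $k$-nearly additive agents, a bounded Pareto optimal allocation and a non-zero bounded shock. The following theorem is the main result of the paper.

**Theorem 4.1** *Let $0<k<1$.*

1. *For every $N\ge2$ and $t>0$, the maximum of $\mathbb P(\mathcal R\ge t)$ over all $(N,k)$-models is attained and equals $Q_N(t)$.*
2. *A finitely supported law is the law of $\mathcal R$, for some $N$ and some $(N,k)$-model with constant $\sigma$, if and only if it is carried by $[1,\infty)$ and is $k$-feasible.*

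**Proof.** We prove here the upper bound and the necessity. Attainment and sufficiency follow from Propositions 5.2 and 5.3 below.

Scale $\delta$ so that $\operatorname{ess\,sup}\sigma=1$. By (2), $H_i=(D^i)^{1/2}(I-V_i)(D^i)^{1/2}$ with $\|V_i\|\le k$. Put $y^i=(D^i)^{1/2}\xi^i$, and form the following vectors, indexed by the agents:

$$
y_n=(y^i_n)_i,\qquad s_n=\big((V_iy^i)_n\big)_i,\qquad d_n=\big((D^i_n)^{-1/2}\big)_i.
$$

Let $\Pi_n$ be the orthogonal projection onto $d_n^\perp$, which is $\mathcal F_n$-measurable. Set $x_n=\Pi_ny_n$ and $v_n=\Pi_ns_n$.

The first equation in (3) reads $d_n\cdot y_n=\delta_n$. Hence

$$
\mathcal R^2=\sum_n|y_n|^2=\sigma^2+\sum_n|x_n|^2\le R_N^2,
$$

with equality if $\sigma$ is constant. The second equation says that $\mathbb E[y_n-s_n\mid\mathcal F_n]$ is parallel to $d_n$, so that $x_n=\mathbb E[v_n\mid\mathcal F_n]$. Finally,

$$
|v|^2\le\sum_i|V_iy^i|^2\le k^2\mathcal R^2\le k^2R_N^2.
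$$

The pair is therefore $k$-admissible, and Theorems 3.4 and 3.6 apply. □

**Corollary 4.2** *Let $0<k<1$ and $p=2/(1-\kappa)$.*

1. *The smallest constant that bounds $\mathcal R$ in all $(N,k)$-models is $\kappa^{-N}$.*
2. *For $t\ge1/\kappa$, we have $\sup_NQ_N(t)=\lim_NQ_N(t)=(\kappa t)^{-p}$.*
3. *For $q>0$, put $\Gamma_q=\max_{\kappa\le b\le1}\theta(b)b^{-q}$. The supremum over all $(N,k)$-models satisfies*

$$
\Gamma_q^{N-1}\le\sup\mathbb E[(\kappa\mathcal R)^q]\le\big(1+q(N-1)\log(1/\kappa)\big)\,\Gamma_q^{N-1}.
$$

**Proof.** The first statement holds because $Q_N(t)>0$ exactly when $t<\kappa^{-N}$. The second follows from part 3 of Lemma 3.2. For the third, note that $\max_t(\kappa t)^qQ_N(t)=\Gamma_q^{N-1}\ge1$. The lower bound follows from attainment, and the upper bound by integrating $q\kappa^qt^{q-1}Q_N(t)$. □

**Remark 4.3** The upper bound uses (2) only at the values taken by the allocation. It thus covers the habit-formation utility $\sum_nu(y_n-\beta y_{n-1})$, with $y_0=0$, $0<\beta<1$ and $u$ of class $C^2$ with $u'>0>u''$. If all payments lie in a fixed bounded interval, a quadratic benchmark gives a value of $k<1$ independent of $N$.

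The bound also holds for finite shocks. If two allocations satisfy (1) with the same $\lambda$, their difference satisfies (3) with $H_i$ averaged along the segment joining them. The proof is unchanged when $D^i$ is averaged in the same way.

**Remark 4.4** Theorem 4.1 can be compared with several earlier results.

i) Proposition 5.1 of Barrieu and Scandolo (2008) corresponds to $k=0$. By Corollary 4.2, for no $k>0$ does it extend to an almost sure bound on $\mathcal R$ that is independent of the horizon.

ii) Horizon-independent perturbation bounds in mean square are known in multistage stochastic programming; see Shin, Na and Anitescu (2022) for linear-quadratic problems. Here the mean-square estimate is $\mathbb E\mathcal R^2\le\kappa^{-2}$, which gives only the tail bound $(\kappa t)^{-2}$.

iii) Higher moments can be reached by a perturbation argument in the manner of Meyers (1963). For $q\ge2$, the inequality of Stein (1970) gives $\|x\|_{L^q(\ell^2)}\le\sqrt{q/2}\,\|v\|_{L^q(\ell^2)}$, the constant coming from the dual form of Doob's inequality. This bounds the moments of order $q<2/k^2$, whereas the exact tail index is $p=2(1+\kappa)/k^2$. To our knowledge, neither the finite-horizon formula nor the criterion (9) has appeared before.

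iv) Proving an inequality in expectation through a pathwise one is a known method; see Acciaio, Beiglböck, Penkner, Schachermayer and Temme (2013). Geometric growth up to a geometric time, used in Section 5.2, is a standard source of extremal examples for martingale inequalities.

## 5. THE EXTREMAL EXAMPLES

The abstract pair (10) must still be produced by deterministic utility functions, which have to be increasing and to satisfy (2) everywhere with the same $k$. We obtain them by local modifications of exponential utilities.

### 5.1. A quota-share treaty on a life annuity

**Lemma 5.1** *Let $V$ be a symmetric $N\times N$ matrix with $\|V\|\le1$, and let $0<s_0\le1/2$. There is a $C^2$ function $f$ on $\mathbb R^N$, vanishing for $|y|\ge s_0$, such that*

$$
\nabla f(0)=0,\qquad\nabla^2f(0)=V,\qquad\|\nabla^2f(y)\|\le1-|y|\quad\text{for }|y|\le s_0.
$$

**Proof.** Put $s=|y|$, $\varepsilon=1/21$, $q=(s/s_0)^\varepsilon$ and $\chi(s)=(1-q)_+^3$. Take $f(y)=\frac12\chi(s)\,y\cdot Vy$. For $0<s\le s_0$, differentiation gives $s|\chi'|\le3\varepsilon q$ and $s^2|\chi''|\le9\varepsilon q$. Therefore

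$$
\|\nabla^2f-\chi V\|\le2s|\chi'|+\tfrac12\max\{s^2|\chi''|,\,s|\chi'|\}\le q/2.
$$

As $y\to0$, we have $\nabla f\to0$ and $\nabla^2f\to V$, so $f$ is $C^2$ at the origin. It is clearly $C^2$ elsewhere. Since $\chi\le1-q$ and $q\ge s/s_0\ge2s$, we get $\|\nabla^2f\|\le1-q/2\le1-s$. □

**Proposition 5.2** *Every $k$-feasible law with $m$ atoms is the law of $\mathcal R$ in an $(N,k)$-model with constant $\sigma$, for every $N\ge\max\{m,2\}$. Both utility functions can be taken strictly increasing in every variable.*

**Proof.** *The risks.* Use the space and the pair in (10). The aggregate risk is the annuity $\widehat X_n=-I_{\{\tau\ge n\}}$, and the shock is the sure amount $\delta=(1,0,\dots,0)$. Choose $\gamma_A\ge\gamma_B>0$ with

$$
\gamma_A+\gamma_B=1,\qquad\gamma\triangleq\gamma_A\gamma_B=\frac1{4r_1^2}.
$$

The benchmark of agent $i$ is $\sum_nu_i(y_n)$, where $u_i(y)=-e^{-\gamma_iy}/\gamma_i$. The allocation is $\mathbf X^A=\gamma_B\widehat{\mathbf X}$, $\mathbf X^B=\gamma_A\widehat{\mathbf X}$. With $M_n=e^{-\gamma\widehat X_n}$, we have

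$$
u_i'(X^i_n)=M_n,\qquad D^i_n=\gamma_iM_n,\qquad\sigma^2=\gamma e^\gamma.
$$

*The intended marginal shares.* Put

$$
\xi^A=\gamma_B\delta+\sqrt\gamma\,x,\qquad\xi^B=\gamma_A\delta-\sqrt\gamma\,x.
$$

Since $\sqrt\gamma\,c_1=(\gamma_A-\gamma_B)/2$, both first coordinates equal $1/2$. It follows that $|\xi^A|=|\xi^B|=\sqrt\gamma\,r_\tau$.

On $\{\tau=j\}$, the vectors $\xi^i$ and $v$ are supported on the first $j$ coordinates, and $\sqrt\gamma\,|v|\le k|\xi^i|$. Taking multiples of reflections or of the identity on $\mathbb R^j$, extended by zero, we find symmetric matrices with $\|V_{ij}\|\le1$ and

$$
kV_{Aj}\,\xi^A=\sqrt\gamma\,v,\qquad kV_{Bj}\,\xi^B=-\sqrt\gamma\,v\qquad\text{on }\{\tau=j\}.
$$

*The utility functions.* Let $y_{ij}$ and $\Lambda_j$ be the values of $\mathbf X^i$ and $\operatorname{diag}(\sqrt{M_n})$ on $\{\tau=j\}$. Note that $I\le\Lambda_j\le e^{1/8}I$. Let $f_{ij}$ be given by Lemma 5.1 for $V_{ij}$ and $s_0=\gamma_B/4\le1/8$. Define

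$$
w_i(y)=\sum_{n=1}^Nu_i(y_n)+k\gamma_i\sum_{j=1}^mf_{ij}\big(\Lambda_j(y-y_{ij})\big).
$$

The $j$-th correction is supported in the ball $|y-y_{ij}|\le s_0$. For fixed $i$ these balls are disjoint, because their centres are at least $\gamma_B$ apart.

In the $j$-th ball, the Hessian of the correction lies between $\pm k(1-|y-y_{ij}|)\gamma_i\Lambda_j^2$. Since $e^{-s}\ge1-s$, the benchmark matrix at $y$ is at least $(1-|y-y_{ij}|)\gamma_i\Lambda_j^2$. Thus (2) holds everywhere.

In the same ball, the gradient of the correction has norm at most $e^{1/8}/8$, while $u_i'(y_n)\ge e^{-1/8}$. Hence $w_i$ is strictly increasing in every variable.

*Verification.* The corrections have zero gradient at the points $y_{ij}$. So (1) holds with $\lambda=1$, and the allocation is Pareto optimal. On $\{\tau=j\}$ we have $H_i=\gamma_i\Lambda_j(I-kV_{ij})\Lambda_j$, and $\Lambda_j$ acts as $e^{\gamma/2}$ on the first $j$ coordinates. Therefore

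$$
H_A\xi^A-H_B\xi^B=e^\gamma\big(\gamma_A\xi^A-\gamma_B\xi^B-\sqrt\gamma\,v\big)=e^\gamma\sqrt\gamma\,(x-v).
$$

This gives (3), so $\xi^A$ and $\xi^B$ are the marginal shares, by Lemma 2.3. Finally,

$$
\mathcal R^2=\frac{e^\gamma\big(\gamma_A|\xi^A|^2+\gamma_B|\xi^B|^2\big)}{\gamma e^\gamma}=r_\tau^2.\qquad\square
$$

### 5.2. The extremal law

**Proposition 5.3** *For every $N\ge2$ and $t>0$, some $k$-feasible law with at most $N$ atoms gives mass $Q_N(t)$ to $[t,\infty)$.*

**Proof.** The point mass at $1/\kappa$ is feasible. This settles the cases $t\le\kappa^{-1}$ and $t\ge\kappa^{-N}$.

Otherwise, let $b=(\kappa t)^{-1/(N-1)}\in(\kappa,1)$, and choose $\eta\in(0,h/2)$ with $\cosh\eta/\cosh(h-\eta)=b$. Put $z_n=b^{1-n}$ and $S_n=\theta(b)^{n-1}$ for $n\le N$, and take the atoms

$$
r_n=z_n\cosh(h-\eta)=z_{n+1}\cosh\eta\quad(1\le n<N),\qquad r_N=z_N/\kappa=t.
$$

They are increasing, and the last one has mass $S_N=Q_N(t)$. We show by backward induction that

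$$
kr_n\mu_n+\rho_{n+1}=S_nW(r_n,z_n),\qquad\rho_n=S_nW(r_{n-1},z_n).
$$

The first identity implies the second, since the radicand in (9) is then $S_n^2(r_{n-1}^2-z_n^2)\ge0$. For $n=N$, the first identity holds because $W(r_N,z_N)=kr_N$. For $n<N$, the induction hypothesis and the equality case in part 1 of Lemma 3.2 give

$$
kr_n\mu_n+\rho_{n+1}=S_n\big[kr_n-\theta(b)\,g(r_n,z_{n+1})\big]=S_n\big[kr_n-g(r_n,z_n)\big]=S_nW(r_n,z_n).\qquad\square
$$

This completes the proof of Theorem 4.1.

**Remark 5.4** In the resulting model, the lifetime $\tau$ is geometric, truncated at $N$. The agents divide the sure shock equally at the first date. At later dates the aggregate risk is unchanged, yet they exchange marginal payments that grow geometrically while the annuitant survives. The effect does not come from the weights in Definition 2.4: the unweighted norm of either agent's marginal payments is $\mathcal R/(2r_1)\ge\kappa\mathcal R/2$.

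**Remark 5.5** Take $k=0.8$, so that $\kappa=0.6$ and $p=5$. A fivefold amplification is impossible with three dates. Its largest probability is about $0.14\%$ with four dates and $0.38\%$ with ten, and it tends to $3^{-5}\approx0.41\%$. The mean-square estimate gives only $1/9$.

## 6. CONCLUDING COMMENTS

For $k$-nearly additive agents and a fixed welfare weight, the classical bound on marginal shares is replaced by the tail bound $Q_N$, which cannot be lowered at any horizon or at any level. For shocks of non-random size, the recursion (9) describes all the finitely supported laws that occur.

The examples concern the derivative of the treaty, while the treaty itself is an ordinary quota-share. Their utility functions are of class $C^2$, depend on $N$ and $t$, and link distant dates. It would be interesting to find the exact tail when only neighbouring dates interact, as in habit formation, where we have only the upper bound. Another open point is to describe the laws that occur for a prescribed horizon shorter than their number of atoms.
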